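\documentclass[12pt]{article}
\usepackage[letterpaper,margin=.9in]{geometry}
\usepackage{natbib,times,amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{ass}{Assumption}[section]

\newcommand{\bbP}{\mathbb{P}}
\newcommand{\bbE}{\mathbb{E}}

\begin{document}

\title{A short proof of posterior concentration for\\ sparse tensor factorizations}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{center}
\textbf{Abstract}
\end{center}
Contingency tables with many variables have far more cells than observations, and can be estimated only under strong structural assumptions. Zhou, Bhattacharya, Herring and Dunson introduced a sparse PARAFAC prior for such tables. They obtained the posterior concentration rate $\sqrt{s\log p/n}$ for $n$ observations on $p$ variables, with at most $s$ variables active in each component. We give a short, self-contained proof that uses no tests, sieves, covering numbers or small ball probabilities. The Dirichlet moment formula bounds every likelihood in the model by a multiple of the marginal likelihood. Applying this bound twice, followed by H\"older's inequality, gives the rate. Two of the original assumptions on the true tensor become unnecessary. We also show that the condition $\log n=O(\log p)$, which the original proof uses implicitly, cannot be omitted from the theorem.
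\vspace*{.2in}

\noindent\textsc{Keywords}: Bayesian; Contingency table; Dirichlet moments; Hellinger affinity; Marginal likelihood; PARAFAC; Posterior concentration.

\section{Introduction}

Surveys and genetic studies often record $p$ categorical variables on $n$ subjects, with $p$ as large as $n$ or larger. The joint distribution is then a probability tensor with exponentially many cells, nearly all of them unobserved. \citet{dunsonxing} modeled this tensor by a nonnegative PARAFAC factorization, that is, by a mixture of product distributions. \citet{zhou} reduced the dimension further by letting each component differ from a fixed baseline in only a few variables. Their main theorem says that the posterior under this sparse PARAFAC (sp-PARAFAC) prior concentrates in $L_1$ at the rate $\sqrt{s\log p/n}$, where $s$ bounds the number of active variables in each true component.

Their proof invokes a version of the general theorem of \citet{ggv}, which rests on the existence of exponentially powerful tests. To apply it, they construct a sieve, bound its covering number and the prior mass outside it, and bound from below the prior mass of a neighborhood on which the log-likelihood ratio is uniformly small. The last step requires the true probabilities to stay away from zero.

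We replace these steps by one inequality. Let $f_\theta$ be the likelihood, $m$ the marginal likelihood, and $|\theta|$ the number of components plus the number of active vectors in the parameter $\theta$. A direct moment calculation gives
\begin{equation}\label{eq:key}
f_\theta(y)\le p^{C|\theta|}\,m(y)\qquad\text{for every $\theta$ and every sample $y$.}
\end{equation}
If $f_0$ is the true likelihood, then the expected posterior has density $\sum_y f_0f_\theta/m$ with respect to the prior. We write
\begin{equation}\label{eq:split}
\frac{f_0f_\theta}{m}=\Big(\frac{f_0}{m}\Big)^{1-u}\Big(\frac{f_\theta}{m}\Big)^{u}\,f_0^{u}f_\theta^{1-u}
\end{equation}
and apply \eqref{eq:key} to both ratios. The sum over $y$ of the remaining factor is exponentially small when $\theta$ is far from the truth. For a small constant $u$, the cost $p^{uC|\theta|}$ of the second ratio is absorbed by the sparsity prior. Integrating over $\theta$ then proves the theorem.

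One point about the statement needs care. \citet{zhou} declare their interest to be in $p$ comparable to or larger than $n$, and their proof uses $\log n=O(\log p)$, but their theorem does not list this condition. We show that the statement is false in every growth regime that violates it, and prove the statement in all the others.

\section{Sparse Factor Models for Tables}

\subsection{Model and prior}\label{sec:model}

The observations $y_1,\ldots,y_n$ are independent draws from a probability tensor $\pi$ on $\{1,\ldots,d\}^p$, where $d\ge2$ is fixed. Given baseline probability vectors $\lambda_0^{(1)},\ldots,\lambda_0^{(p)}$, which are arbitrary but nonrandom, the sp-PARAFAC model with $k$ components is
\begin{equation}\label{eq:model}
\pi_{c_1\ldots c_p}=\sum_{h=1}^k\nu_h\prod_{j\in S_h}\lambda^{(j)}_{hc_j}\prod_{j\notin S_h}\lambda^{(j)}_{0c_j},
\qquad \nu_h=V_h\prod_{l<h}(1-V_l).
\end{equation}
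Here $S_h\subset\{1,\ldots,p\}$, each $\lambda_h^{(j)}$ is a probability vector, $V_1,\ldots,V_{k-1}\in[0,1]$ and $V_k=1$. Every probability vector $\nu$ can be written in this way. We collect the parameters in $\theta=(V,S,\lambda)$ and put
\[
|\theta|=k+\sum_{h=1}^k|S_h|.
\]

The prior of \citet{zhou}, truncated to $k$ components, is generated by the following conditionally independent draws:
\begin{equation}\label{eq:prior}
\begin{gathered}
\alpha\sim\mathrm{Gamma}(a_\alpha,b_\alpha),\qquad V_h\mid\alpha\sim\mathrm{Beta}(1,\alpha)\quad(h<k),\\
\tau_h\sim\mathrm{Beta}(1,\gamma),\qquad 1(j\in S_h)\mid\tau_h\sim\mathrm{Bernoulli}(\tau_h),\\
\lambda_h^{(j)}\sim\mathrm{Diri}(a_{j1},\ldots,a_{jd})\quad(j\in S_h).
\end{gathered}
\end{equation}
As in their analysis, the hyperparameters other than $\gamma$ are treated as constants. Specifically, $a_\alpha$ and $b_\alpha$ are fixed, and all $a_{jc}$ lie in $[1/L,L]$ for a fixed integer $L\ge2$. We write $\bbP_n$ for the prior and $\bbE$ for expectation under it.

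\subsection{Induced marginal likelihood}

For a sample $y=(y_1,\ldots,y_n)$, multiplying out the $n$ factors \eqref{eq:model} gives the likelihood as a sum over latent class labels:
\begin{equation}\label{eq:lik}
f_\theta(y)=\sum_{z\in\{1,\ldots,k\}^n}\ \prod_{i=1}^n\Big\{\nu_{z_i}\prod_{j\in S_{z_i}}\lambda^{(j)}_{z_iy_{ij}}\prod_{j\notin S_{z_i}}\lambda^{(j)}_{0y_{ij}}\Big\}.
\end{equation}
The marginal likelihood is $m(y)=\bbE f_\theta(y)$. It is positive for every $y$, since with positive prior probability all cells of $\pi$ are positive. The posterior is
\[
\bbP_n(d\theta\mid y)=\frac{f_\theta(y)}{m(y)}\,\bbP_n(d\theta).
\]

\section{Posterior concentration}

\subsection{Preliminaries}

There are several alternatives to the testing method of \citet{ggv}. \citet{zhang} and \citet{wlp} obtain rates without tests. For the ordinary posterior they cover the parameter space by small sets, sum a power of the prior masses of these sets, and separately use the prior mass near the truth. Coverings can be avoided by raising the likelihood to a fractional power \citep{zhang,bpy}, but this changes the posterior.

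The closest precedent for \eqref{eq:split} is the consistency argument of \citet{walkerhjort}, reviewed in Section 3.1 of \citet{bfw}. They bound a square root of the likelihood by its maximum and treat the other square root through the Hellinger affinity. Control of the maximized likelihood ratio and of the posterior denominator enters there as two separate inputs. In our argument \eqref{eq:key} supplies both, for every sample. Inequalities of the type \eqref{eq:key} are classical in universal coding \citep{kt}. The device of applying them term by term to a sum such as \eqref{eq:lik} is known from hidden Markov models \citep{liunarayan,gb} and universal portfolios \citep{co}. Our contribution is to combine these ideas into a direct proof of the concentration rate.

Let $p=p_n$ and $k=k_n$, and let the data be drawn from a tensor $\pi^{(0n)}$. We write $f_0$ for the true likelihood, $\bbE_0$ for expectation over the data, and $\|\cdot\|_1$ for the sum of absolute values over all cells. The posterior concentrates at the rate $\epsilon_n$ if, for some constant $M$,
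\begin{equation}\label{eq:conc}
\bbP_n(U_n^c\mid y)\to0\ \text{ almost surely},\qquad U_n=\{\theta:\|\pi-\pi^{(0n)}\|_1\le M\epsilon_n\}.
\end{equation}
Our results hold whatever the dependence between the samples for different $n$.

\subsection{Assumptions}

We keep the labels of \citet{zhou} for the conditions on the truth.

\begin{ass}\label{ass:truth}
{\bf(A0)} The tensor $\pi^{(0n)}$ has the form \eqref{eq:model} for a parameter $\theta_0$ with $k_n$ components and active sets $S_{01},\ldots,S_{0k_n}$. \ {\bf(A1)} The sequence $k_n$ is bounded.
\end{ass}

Put $s_n=\max_h|S_{0h}|$, where it is understood that $s_n\ge1$, so that the rate below is positive. The original theorem also assumes that $s_n\log p_n/n\to0$, that {\bf(A2)} $s_n=o(\log p_n)$, and that {\bf(A3)} the entries of the true active vectors are at least some constant $\varepsilon_0>0$. The first of these only says that the rate tends to zero. We use none of the three.

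\begin{ass}\label{ass:growth}
{\bf(G)} There is a constant $b>0$ such that $n\le p_n^b$ for all large $n$.
\end{ass}

Condition {\bf(G)} holds as soon as $p_n$ is at least some positive power of $n$. In the appendix of \citet{zhou} it enters when terms of order $s_n\log(1/\epsilon_n)$ are absorbed into a multiple of $s_n\log p_n$. Since $n=s_n\log p_n/\epsilon_n^2$ and $s_n\le p_n$, that step is equivalent to {\bf(G)}.

\subsection{Main result}

The second assertion below is Theorem 3.1 of \citet{zhou}, with {\bf(G)} made explicit and with {\bf(A2)} and {\bf(A3)} removed.

\begin{theorem}\label{thm:main}
Suppose that {\bf(A0)} and {\bf(G)} hold, and use the prior \eqref{eq:prior} with $k=k_n$ and $\gamma=\beta p_n^2$, where $\beta\in(0,1)$ is fixed. There is a constant $C$, depending only on $b,d,L,a_\alpha,b_\alpha$, such that for all large $n$,
\begin{equation}\label{eq:main}
\bbE_0\int\exp\Big\{\frac{n\|\pi-\pi^{(0n)}\|_1^2}{8C}\Big\}\,\bbP_n(d\theta\mid y)\le p_n^{2C|\theta_0|}.
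\end{equation}
If {\bf(A1)} also holds, then \eqref{eq:conc} holds with $\epsilon_n=\sqrt{s_n\log p_n/n}$.
\end{theorem}

The proof is in Appendices \ref{app:thm} and \ref{app:lem}. Appendix \ref{app:prop} proves the following converse, which is not used in the proof of the theorem.

\begin{proposition}\label{prop:nec}
Let $p_n$ and $1\le s_n\le p_n$ be any integer sequences that satisfy {\bf(A2)} and violate {\bf(G)}. Take $k_n=1$, $d=2$, uniform baselines, $a_{jc}=1$ and $\gamma=\beta p_n^2$. There are true tensors with these $p_n$ and $s_n$, satisfying {\bf(A0)}--{\bf(A3)}, such that with $\epsilon_n=\sqrt{s_n\log p_n/n}$,
\[
\liminf_{n\to\infty}\bbE_0\bbP_n(U_n\mid y)=0\qquad\text{for every $M>0$.}
\]
Thus \eqref{eq:conc} fails, even in probability.
\end{proposition}

\begin{remark}
Inequality \eqref{eq:main} allows $k_n$ to grow, and then gives the rate $\sqrt{|\theta_0|\log p_n/n}$. The truncation level may also exceed the true number of components, because $\theta_0$ can be padded with zero weights and empty active sets.
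\end{remark}

\begin{remark}
For computation, \citet{zhou} recommend $\gamma=\beta p_n$, which their theorem does not cover. The same proof gives the rate $\sqrt{s_n/n}\,\log p_n$ for this choice. Lemma \ref{lem:dom} still applies. In Appendix \ref{app:thm} one defines $u$ by $p^{uC}=1+\beta/2$ instead of $p^{uC}=\sqrt p$, so that $u$ is of order $1/\log p$, and uses $\bbE(1+\beta/2)^{|S_h|}\le\bbE e^{\gamma\tau_h/2}\le2$.
\end{remark}

\section{Discussion}

The proof uses two properties of the sp-PARAFAC prior. The marginal likelihood dominates each likelihood up to a factor exponential in the size of the parameter, and that size has an exponential moment. The first property holds on the whole parameter space, boundary included, which is why the true probabilities need no lower bound. It comes from the likelihood being a polynomial with nonnegative coefficients in independent Dirichlet vectors. Other latent class models share this structure, so the argument may be useful for them as well. Like the original theorem, ours concerns the truncated stick-breaking prior with a nonrandom baseline.

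\appendix
\section{Appendix}

We drop the subscript $n$ from $p_n$, $k_n$ and $s_n$. Sums over $y$ run over the finite set of all samples of size $n$.

\subsection{Proof of Theorem \ref{thm:main}}\label{app:thm}

The precise form of \eqref{eq:key} is the following lemma, proved in the next subsection.

\begin{lemma}\label{lem:dom}
There is a constant $C>1$, depending only on $b,d,L,a_\alpha,b_\alpha$, with the following property. If $p\ge2$, $n\le p^b$ and $1\le\gamma\le p^2$, then $f_\theta(y)\le p^{C|\theta|}m(y)$ for all $\theta$ and $y$.
\end{lemma}

Let $n$ be so large that $n\le p^b$ and $p\ge4/\beta^2$. Then the lemma applies, and $p^{3/2}\le\gamma/2$. Put $u=1/(2C)$. Using the lemma at $\theta_0$ and at $\theta$ in \eqref{eq:split} gives
\begin{equation}\label{eq:a}
\frac{f_0f_\theta}{m}\le p^{C|\theta_0|}\,p^{|\theta|/2}\,f_0^uf_\theta^{1-u}.
\end{equation}

Let $\Delta=\|\pi-\pi^{(0n)}\|_1$, and let $\rho=\sum_c(\pi_c\pi^{(0n)}_c)^{1/2}$ be the Hellinger affinity, where $c$ runs over the cells. By the Cauchy--Schwarz inequality, $\Delta^2\le(2-2\rho)(2+2\rho)$, so $\rho^2\le e^{-\Delta^2/4}$. H\"older's inequality and $\sum_yf_\theta=1$ now give
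\begin{equation}\label{eq:b}
\sum_yf_0^uf_\theta^{1-u}=\sum_y\big(\sqrt{f_0f_\theta}\big)^{2u}f_\theta^{1-2u}
\le\Big(\sum_y\sqrt{f_0f_\theta}\Big)^{2u}=\rho^{2un}\le e^{-n\Delta^2/(8C)}.
\end{equation}

Since $\bbP_n(\tau_h>t)=(1-t)^\gamma\le e^{-\gamma t}$ for $0\le t\le1$, the variable $\gamma\tau_h$ is stochastically smaller than a standard exponential. Given $\tau_h$, the size $|S_h|$ is binomial, and so
\[
\bbE\,p^{|S_h|/2}=\bbE\{1+(\sqrt p-1)\tau_h\}^p\le\bbE\,e^{\gamma\tau_h/2}\le2\le\sqrt p.
\]
The sets $S_h$ are independent, so $\bbE\,p^{|\theta|/2}\le p^k\le p^{C|\theta_0|}$. Together with \eqref{eq:a} and \eqref{eq:b}, this yields
\[
\bbE_0\int e^{n\Delta^2/(8C)}\,\bbP_n(d\theta\mid y)
=\bbE\Big[e^{n\Delta^2/(8C)}\sum_y\frac{f_0f_\theta}{m}\Big]
\le p^{C|\theta_0|}\,\bbE\,p^{|\theta|/2}\le p^{2C|\theta_0|},
\]
which is \eqref{eq:main}.

Under {\bf(A1)} we have $k\le K$ for a constant $K$, and hence $|\theta_0|\le2Ks$. Take $M^2=8C(4CK+2b)$. By \eqref{eq:main} and Markov's inequality,
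\[
\bbE_0\bbP_n(U_n^c\mid y)\le p^{4CKs-M^2s/(8C)}=p^{-2bs}\le n^{-2}.
\]
Thus $\sum_n\bbP_n(U_n^c\mid y)$ has finite expectation, and its terms tend to zero almost surely. \qed

\subsection{Proof of Lemma \ref{lem:dom}}\label{app:lem}

Let $X\sim\mathrm{Diri}(a_1,\ldots,a_r)$, with $r\le d$ and all $a_c\in[1/L,L]$. Let $n_1,\ldots,n_r$ be nonnegative integers with sum $N\le n$. The rising factorials $(a)_t=a(a+1)\cdots(a+t-1)$, with $(a)_0=1$, satisfy
\[
(a_c)_{n_c}\ge\frac{n_c!}{Ln},\qquad
\Big(\sum_ca_c\Big)_N\le(dL)_N=N!\prod_{i=1}^{dL-1}\Big(1+\frac Ni\Big)\le N!\,(n+1)^{dL},
\]
where the first bound uses $(a)_t\ge a\,(t-1)!$ for $t\ge1$. Because $n\le p^b$ and $p\ge2$, there is a constant $B=B(b,d,L)>0$ with $(Ln)^d(n+1)^{dL}\le p^B$. Hence, for every probability vector $x$,
\begin{equation}\label{eq:mom}
\bbE\prod_cX_c^{n_c}=\frac{\prod_c(a_c)_{n_c}}{(\sum_ca_c)_N}\ge p^{-B}\,\frac{\prod_cn_c!}{N!}\ge p^{-B}\prod_cx_c^{n_c}.
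\end{equation}
The last step says that a multinomial probability is at most one.

Fix $\theta=(V,S,\lambda)$ and $y$. With $S$ held fixed, the free parameters are the $|\theta|-1$ probability vectors $(V_h,1-V_h)$, $h<k$, and $\lambda_h^{(j)}$, $j\in S_h$. Each summand of \eqref{eq:lik} is a nonnegative constant times a product of monomials, one in each of these vectors and each of degree at most $n$. Under the prior, given $S$ and $\alpha$, the vectors are independent and Dirichlet. When $\alpha\in[1/L,L]$, an event of constant probability $q>0$ independent of $S$, we may apply \eqref{eq:mom} to every monomial, with $x$ the corresponding vector of $\theta$. Summing over $z$ gives
\[
m(y)\ge q\,\bbP_n(S)\,p^{-B|\theta|}f_\theta(y).
\]
Finally, $S_h$ equals a given set of size $t$ with prior probability
\[
\int_0^1\tau^t(1-\tau)^{p-t}\,\gamma(1-\tau)^{\gamma-1}\,d\tau
=\frac{\gamma\,t!}{(\gamma+p-t)_{t+1}}\ge(\gamma+p)^{-(t+1)}\ge p^{-3(t+1)}.
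\]
Multiplying over $h$ gives $\bbP_n(S)\ge p^{-3|\theta|}$, and the lemma holds with $C=B+3+\log_2(1/q)$. \qed

\subsection{Proof of Proposition \ref{prop:nec}}\label{app:prop}

The example is an instance of the paradox of \citet{lindley}: a point mass at the baseline hides effects of order $\sqrt{\log n/n}$. As in the lower bounds of \citet{castillo}, we show that $U_n$ has too little prior mass to attract the posterior.

Code the two levels as $\pm1$. Under the truth, let the variables be independent, the first $s$ with mean $\eta=\sqrt{\log n/(8n)}$ and the rest with mean zero. Since $\eta\le1/2$, conditions {\bf(A0)}--{\bf(A3)} hold with $\varepsilon_0=1/4$. As {\bf(G)} fails, we may pass to a subsequence along which $\log p=o(\log n)$. By {\bf(A2)}, along this subsequence
\[
\epsilon_n=o(\eta\sqrt s),\qquad s^{3/2}\eta\to0,\qquad n^{1/4}\epsilon_n\to0,\qquad p\to\infty.
\]
Fix $M$, and let $n$ be large.

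Suppose that $S_1$ omits $r\ge s/2$ of the first $s$ variables. Let $\xi_1,\ldots,\xi_r$ be independent uniform signs with sum $W$, and write $\mathrm{E}$ for expectation over them. H\"older's inequality gives $\mathrm{E}|W|\ge(\mathrm{E}W^2)^{3/2}/(\mathrm{E}W^4)^{1/2}\ge\sqrt{r/3}$. Marginalizing onto the omitted variables cannot increase the $L_1$ distance, so
\[
\|\pi-\pi^{(0n)}\|_1\ge\mathrm{E}\Big|\prod_{j=1}^r(1+\eta\xi_j)-1\Big|
\ge\eta\,\mathrm{E}|W|-(r\eta)^2\ge\eta\sqrt{s/6}-(s\eta)^2>M\epsilon_n.
\]
Here we used $(1+\eta)^r-1-r\eta\le(r\eta)^2$ for $r\eta\le1$. On $U_n$, therefore, $S_1$ contains at least $s/2$ of the first $s$ variables. Marginalizing onto one variable shows that each of these has mean within $M\epsilon_n$ of $\eta$. Under the prior, given $S_1$, these means are independent and uniform on $[-1,1]$. Hence $\bbP_n(U_n)\le(M\epsilon_n)^{s/2}$.

On the other hand, $\bbP_n(S_1=\emptyset)=\gamma/(\gamma+p)\ge1/2$, so $m(y)\ge2^{-np}/2$ for all $y$. It follows that $\sum_yf_0^2/m\le2(1+\eta^2)^{ns}\le2n^{s/8}$. By the Cauchy--Schwarz inequality and the identity $\sum_ym(y)\bbP_n(U_n\mid y)=\bbP_n(U_n)$,
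\[
\{\bbE_0\bbP_n(U_n\mid y)\}^2\le\Big(\sum_y\frac{f_0^2}{m}\Big)\bbP_n(U_n)\le2\,(Mn^{1/4}\epsilon_n)^{s/2}.
\]
The right side tends to zero along the subsequence. \qed

\begin{thebibliography}{99}

\bibitem[Bariletto et~al.(2025)]{bfw}
Bariletto, N., Flores, B., and Walker, S.~G. (2025), ``Posterior consistency in parametric models via a tighter notion of identifiability,'' \emph{arXiv:2504.11360}.

\bibitem[Bhattacharya et~al.(2019)]{bpy}
Bhattacharya, A., Pati, D., and Yang, Y. (2019), ``Bayesian fractional posteriors,'' \emph{The Annals of Statistics}, 47, 39--66.

\bibitem[Castillo(2008)]{castillo}
Castillo, I. (2008), ``Lower bounds for posterior rates with Gaussian process priors,'' \emph{Electronic Journal of Statistics}, 2, 1281--1299.

\bibitem[Cover and Ordentlich(1996)]{co}
Cover, T.~M., and Ordentlich, E. (1996), ``Universal portfolios with side information,'' \emph{IEEE Transactions on Information Theory}, 42, 348--363.

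\bibitem[Dunson and Xing(2009)]{dunsonxing}
Dunson, D.~B., and Xing, C. (2009), ``Nonparametric Bayes modeling of multivariate categorical data,'' \emph{Journal of the American Statistical Association}, 104, 1042--1051.

\bibitem[Gassiat and Boucheron(2003)]{gb}
Gassiat, E., and Boucheron, S. (2003), ``Optimal error exponents in hidden Markov models order estimation,'' \emph{IEEE Transactions on Information Theory}, 49, 964--980.

\bibitem[Ghosal et~al.(2000)]{ggv}
Ghosal, S., Ghosh, J.~K., and van~der Vaart, A.~W. (2000), ``Convergence rates of posterior distributions,'' \emph{The Annals of Statistics}, 28, 500--531.

\bibitem[Krichevsky and Trofimov(1981)]{kt}
Krichevsky, R.~E., and Trofimov, V.~K. (1981), ``The performance of universal encoding,'' \emph{IEEE Transactions on Information Theory}, 27, 199--207.

\bibitem[Lindley(1957)]{lindley}
Lindley, D.~V. (1957), ``A statistical paradox,'' \emph{Biometrika}, 44, 187--192.

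\bibitem[Liu and Narayan(1994)]{liunarayan}
Liu, C.-C., and Narayan, P. (1994), ``Order estimation and sequential universal data compression of a hidden Markov source by the method of mixtures,'' \emph{IEEE Transactions on Information Theory}, 40, 1167--1180.

\bibitem[Walker and Hjort(2001)]{walkerhjort}
Walker, S., and Hjort, N.~L. (2001), ``On Bayesian consistency,'' \emph{Journal of the Royal Statistical Society, Series B}, 63, 811--821.

\bibitem[Walker et~al.(2007)]{wlp}
Walker, S.~G., Lijoi, A., and Pr\"unster, I. (2007), ``On rates of convergence for posterior distributions in infinite-dimensional models,'' \emph{The Annals of Statistics}, 35, 738--746.

\bibitem[Zhang(2006)]{zhang}
Zhang, T. (2006), ``From $\varepsilon$-entropy to KL-entropy: Analysis of minimum information complexity density estimation,'' \emph{The Annals of Statistics}, 34, 2180--2210.

\bibitem[Zhou et~al.(2013)]{zhou}
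Zhou, J., Bhattacharya, A., Herring, A., and Dunson, D. (2013), ``Bayesian factorizations of big sparse tensors,'' \emph{arXiv:1306.1598}. Published in \emph{Journal of the American Statistical Association}, 110 (2015), 1562--1576. All statements about this paper refer to the 2013 arXiv version.

\end{thebibliography}
\end{document}
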